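# Generalized bootstrap for minimizers of convex functions: an exact criterion for weights of small variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The representation theorem of Bose and Chatterjee for the generalized bootstrap of convex $M_m$ estimators requires the variance of the weights to stay away from zero. We allow it to be as small as order $1/n$, the order of the delete-1 jackknife. For weakly correlated weights, and under the standard conditions for a nonsingular normal limit, we give two explicit conditions on the criterion under which the representation holds. If the linear term of the scheme obeys the central limit theorem, these conditions are also necessary, both for the representation and for consistency of the bootstrap distribution. For such estimators with a bounded subgradient and a twice continuously differentiable population criterion, it follows that the delete-$k$ jackknife histogram is consistent whenever $k$ and $n-k$ tend to infinity, however slowly.

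*MSC:* primary 62G09; secondary 62G20; 62F12; 62F40

*Keywords:* Bootstrap; Jackknife; $M_m$ estimators; U-statistics; Convexity; Local limit theorem

## 1. Introduction

Let $Z_1,Z_2,\ldots$ be i.i.d. and put $\mathbf Z=(Z_1,\ldots,Z_m)$. Let $f(a,z_1,\ldots,z_m)$ be measurable, convex in $a\in\mathbb R^d$ and symmetric in its other arguments, with $m$ and $d$ fixed. The parameter $a_*$ minimizes $Q(a)=Ef(a,\mathbf Z)$, and its $M_m$ estimator $a_n$ minimizes

$$Q_n(a)=N^{-1}\sum_s f(a,Z_s),\qquad N=\binom nm .$$

Here $s$ runs over the $m$-subsets of $\{1,\ldots,n\}$ and $Z_s=(Z_i)_{i\in s}$. Quantiles, the Hodges–Lehmann estimator, the $L_1$ median and the Oja median are of this form.

Fix a jointly measurable subgradient $g(a,z)$ of $f(a,z)$, symmetric in $z$, and write

$$G_n(a)=N^{-1}\sum_s g(a,Z_s),\qquad g_1(a,Z_1)=E[g(a,\mathbf Z)\mid Z_1].$$

Let $H$ be the Hessian of $Q$ at $a_*$, and let $\Gamma$ be the dispersion matrix of $m\,g_1(a_*,Z_1)$.

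**Theorem 1.1** (Haberman, 1989; Niemiro, 1992; Bose, 1998). *Under* (A1)–(A5) *of Section 2, $Q_n$ has a minimizer with probability tending to one, and*

$$n^{1/2}(a_n-a_*)=-n^{1/2}H^{-1}G_n(a_*)+o_P(1)\Rightarrow N(0,H^{-1}\Gamma H^{-1}).\tag{1.1}$$

Given non-negative random weights $w_s=w_{n:s}$ independent of the data, the generalized bootstrap estimator $a_{nB}$ minimizes

$$Q_{nB}(a)=N^{-1}\sum_s w_sf(a,Z_s).$$

Minimizers are selected measurably but otherwise arbitrarily. When none exists we put $a_n=a_*$ or $a_{nB}=\infty$, respectively.

Let $\xi_n$ be the scale of $w_s-1$. Bose and Chatterjee (2003) linearized $\xi_n^{-1}n^{1/2}(a_{nB}-a_n)$ when $\inf_n\xi_n>0$ and $\xi_n^2=o(n)$. For the delete-$k$ jackknife $\xi_n^2=k/(n-k)$, so the lower bound means that a positive fraction of the sample must be deleted. Their proof expands $a_n$ and $a_{nB}$ separately about $a_*$ and subtracts, which divides the remainder in (1.1) by $\xi_n$. For a quantile of a smooth distribution that remainder has order $n^{-1/4}$. Even with sharp remainder bounds, this method therefore needs $k/n^{1/2}\to\infty$.

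Our purpose is to determine what happens whenever $\liminf n\xi_n^2>0$ and $\xi_n^2=o(n)$. We assume (A1)–(A5), nonsingularity of $\Gamma$ and a bound on the correlations of the weights. Theorem 2.1 proves the representation under two conditions on the criterion, one on its mean curvature and one of Lindeberg type. Both are automatic when $\inf_n\xi_n>0$. Theorem 2.2 shows that, when the linear term is asymptotically normal, the same two conditions are necessary even for distributional consistency. Neither theorem needs differentiability of $f$, an entropy bound, or more than two moments of $g$.

We now mention the closest earlier work. The theory of exchangeable weights in Præstgaard and Wellner (1993), Cheng (2015) and Han (2022) keeps the variance of the weights away from zero. Chatterjee and Bose (2005) let it vanish, for estimating functions that have a second-order Taylor expansion. Wu (1990) proved that the jackknife histogram of the mean is asymptotically normal exactly when $k$ and $n-k$ diverge, and treated nonlinear statistics under further conditions. Shi (1991) studied the histogram of a sample quantile, and Politis and Romano (1994) treated general statistics when $n-k=o(n)$. The restriction $k/n^{1/2}\to\infty$ appears in Shao and Wu (1989) for the variance of a quantile, and in Portnoy (2014) for censored regression quantiles. Hong et al. (2015) used empirical process methods for the related problem of finite differences of nonsmooth criteria at small step sizes.

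Our main step is a quadratic approximation of $Q_n$ about the random point $a_n$, at scales down to $1/n$. We locate $a_n$ by an integral of Kac–Rice type. Related formulas were used for densities of minimum contrast estimators by Skovgaard (1990) and Jensen and Wood (1998). The integral is evaluated by a local limit argument in the manner of Stone (1965), with one block of the sample reserved for smoothing, as in Berry–Esseen theory for U-statistics (Callaert and Janssen, 1978). Necessity also uses the uniqueness of monotone transport maps (McCann, 1995).

All our limit statements are in probability. We do not treat convergence of bootstrap moments, or the range $n\xi_n^2\to0$.

## 2. Bootstrap representation and consistency

We work under the following conditions.

(A1) $f(\cdot,z)$ is convex for every $z$.

(A2) $E|f(a,\mathbf Z)|<\infty$ for every $a$.

(A3) $Q$ has a unique minimizer $a_*$.

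(A4) $E|g(a,\mathbf Z)|^2<\infty$ for every $a$ near $a_*$.

(A5) $Q(a_*+u)=Q(a_*)+q(u)+o(|u|^2)$, where $q(u)=u^{\mathrm T}Hu/2$ and $H$ is positive definite.

These are the first five conditions of Bose and Chatterjee (2003). For small $\xi_n$ we also need nondegeneracy:

(ND) $\Gamma$ is positive definite.

Write $P_B$ and $E_B$ for probability and expectation given the data. For constants $\xi_n>0$ put

$$W_s=\frac{w_s-1}{\xi_n},\qquad c_j=\max_{|s\cap t|=j}|E_BW_sW_t|,\qquad h=h_n=\frac{\xi_n}{\sqrt n}.$$

The conditions on the weights are

$$\liminf_n n\xi_n^2>0,\qquad \xi_n^2=o(n),\tag{2.1}$$

$$c_0=O(n^{-1}),\qquad c_1=O(1),\qquad c_j=o(n^{j-1})\quad(2\le j\le m).\tag{2.2}$$

The weights of Bose and Chatterjee satisfy both, with $\xi_n^2=E_B(w_s-1)^2$.

Resampling moves the estimator a distance of order $h$, starting from a point at distance of order $n^{-1/2}$ from $a_*$. Accordingly, for $x,u\in\mathbb R^d$ and $a=a_*+x/\sqrt n$, define

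$$y_n(x,u,z)=h^{-2}\{f(a+hu,z)-f(a,z)-hu^{\mathrm T}g(a,z)\}\ge0,$$

$$Y_n(x,u)=E[y_n(x,u,\mathbf Z)\mid Z_1].$$

Below, "in measure" means in Lebesgue measure on every bounded set of $x$.

(C1) For every $u$, $\ \mu_n(x,u):=EY_n(x,u)\to q(u)$ in measure.

(C2) For every $u$ and $\varepsilon>0$, $\ \tau_n(x,u,\varepsilon):=E[Y_n(x,u)1\{Y_n(x,u)>\varepsilon n\}]\to0$ in measure.

These conditions involve the resampling scheme only through $\xi_n$. Finally, let

$$T_n=\sqrt n\,N^{-1}\sum_sW_s\,g(a_*,Z_s),\qquad \bar W_i=\binom{n-1}{m-1}^{-1}\sum_{s\ni i}W_s .$$

**Theorem 2.1.** *Assume* (A1)–(A5), (2.1) *and* (2.2). *Suppose that* (ND), (C1) *and* (C2) *hold, or that $\inf_n\xi_n>0$. Then*

$$\xi_n^{-1}n^{1/2}(a_{nB}-a_n)=-H^{-1}T_n+r_{nB},\tag{2.3}$$

$$T_n=mn^{-1/2}\sum_{i=1}^n\bar W_i\,g_1(a_*,Z_i)+r'_{nB},\tag{2.4}$$

*where $P_B[|r_{nB}|+|r'_{nB}|>\varepsilon]=o_P(1)$ for every $\varepsilon>0$.*

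**Remark 2.1.** The case $\inf_n\xi_n>0$ contains Theorems 2.1 and 2.2 of Bose and Chatterjee (2003). They also assume that $\xi_n^2/n$ is monotone or that $g$ is continuous in mean square at $a_*$. Lemma A.2 shows that this continuity is automatic.

For distributional consistency we consider schemes that work for linear statistics, in the sense that

$$\text{the law of }T_n\text{ under }P_B\text{ converges weakly to }N(0,\Gamma),\text{ in probability.}\tag{2.5}$$

A positive constant multiplying $\Gamma$ can be absorbed into $\xi_n$.

**Theorem 2.2.** *Assume* (A1)–(A5), (ND), (2.1), (2.2) *and* (2.5). *The following are equivalent.*

(i) *The bootstrap distribution is consistent:*

$$\sup_{t\in\mathbb R^d}\left|P_B[\xi_n^{-1}n^{1/2}(a_{nB}-a_n)\le t]-P[n^{1/2}(a_n-a_*)\le t]\right|=o_P(1).$$

(ii) *The representation* (2.3) *holds, with $P_B[|r_{nB}|>\varepsilon]=o_P(1)$ for every $\varepsilon>0$.*

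(iii) *Conditions* (C1) *and* (C2) *hold.*

**Remark 2.2.** Such schemes exist down to the lower end of (2.1). For $\xi_n\le1/m$, take $w_s=1+\xi_n\sum_{i\in s}e_i$ with independent symmetric signs $e_i$. Then $c_j=j$, and (2.5) follows from Lindeberg's theorem and (2.4), whose proof does not use (C1) or (C2).

The next result gives simple ways of checking the criterion. Put

$$\eta(\delta)=\sup_{|a-a_*|\le\delta}E|g_1(a,Z_1)-g_1(a_*,Z_1)|^2 .$$

**Theorem 2.3.** *Assume* (A1)–(A5) *and* (2.1).

(a) *If $\inf_n\xi_n>0$, then* (C1) *and* (C2) *hold.*

(b) *If $Q$ is twice continuously differentiable near $a_*$, then* (C1) *holds.*

(c) *Each of the following implies* (C2):

1. *$g_1$ is uniformly bounded for $a$ near $a_*$, and $n\xi_n^2\to\infty$;*
2. *$\eta(\delta)=O(\delta^\gamma)$ for some $0<\gamma\le1$, and $n^\gamma\xi_n^2\to\infty$;*
3. *$\eta(\delta)=o(\delta)$.*

The restrictions on $\xi_n$ in (a) and (c) cannot be relaxed.

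**Theorem 2.4.** *Let $m=d=1$ and assume* (2.1).

(a) *Let $0<\gamma\le1$, let $Z_1$ have density $(1-\gamma/2)|z|^{1-\gamma}$ on $[-1,1]\setminus\{0\}$, and let $f(a,z)=|z|^{\gamma-1}|a-z|$. Then* (A1)–(A5), (ND) *and* (C1) *hold, and $\eta(\delta)=O(\delta^\gamma)$. Condition* (C2) *holds if and only if $n^\gamma\xi_n^2\to\infty$.*

(b) *If $\liminf\xi_n=0$, there is a bounded density whose median satisfies* (A1)–(A5) *and* (ND) *but not* (C1).

For the delete-$k$ jackknife, choose a subset of $n-k$ indices uniformly at random. Put $w_s=N/\binom{n-k}{m}$ if $s$ lies in this subset, and $w_s=0$ otherwise. Thus $a_{nB}$ is the estimator computed from the retained observations.

**Corollary 2.5.** *Assume* (A1)–(A5) *and* (ND). *Let $k=k_n\ge1$, $n-k\to\infty$ and $\xi_n^2=k/(n-k)$. Then* (C1) *and* (C2) *imply* (2.3). *If also $k\to\infty$, the jackknife histogram is consistent, in the sense of Theorem* 2.2(i), *if and only if* (C1) *and* (C2) *hold.*

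**Remark 2.3.** In Corollary 2.5, suppose that $g_1$ is bounded and $Q$ is twice continuously differentiable near $a_*$. Then $k\to\infty$ and $n-k\to\infty$ suffice for consistency. The subgradient is bounded for U-quantiles, for geometric quantiles, and for the Oja median of a compactly supported distribution. With unbounded subgradients, every polynomial threshold occurs: in Theorem 2.4(a), among sequences with $k,n-k\to\infty$, the histogram is consistent exactly when $k/n^{1-\gamma}\to\infty$.

**Remark 2.4.** For two standard nonsmooth estimators, Theorem 2.3(b) and (c)(3) give (2.3) throughout (2.1)–(2.2), including the delete-1 jackknife.

For the Hodges–Lehmann estimator, let $Z_1$ have distribution function $F$ and density $p\in L^2$, with $(p*p)(2a_*)>0$. Then $Q''(a)=4(p*p)(2a)$ is continuous and $g_1(a,z)=2F(2a-z)-1$. Since $F$ is monotone and uniformly continuous,

$$E|g_1(a,Z_1)-g_1(a_*,Z_1)|^2\le o(1)\,|Q'(a)-Q'(a_*)|=o(|a-a_*|).$$

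Condition (ND) holds, because constancy of $F(2a_*-Z_1)$ would force $Ep(2a_*-Z_1)=0$.

For the $L_1$ median of a bounded density in dimension $d\ge2$, conditions (A1)–(A5) and (ND) hold, $Q$ is twice continuously differentiable, and $E|Z_1-a_*|^{-1}<\infty$. The bound $|g(a,z)-g(a_*,z)|\le2\min(1,|a-a_*|/|z-a_*|)$ and dominated convergence give $\eta(\delta)=o(\delta)$.

## Appendix A. Proofs of theorems

Conditions (A1)–(A5) and (2.1) are in force, and we take $a_*=0$ and $Q(0)=0$. Note that $h\to0$ and $\liminf nh>0$. The letter $C$ denotes a constant that may change from line to line. Convex functions are finite on $\mathbb R^d$ unless stated otherwise. We begin with three lemmas.

**Lemma A.1.** (a) *Given $K,\varepsilon>0$, there are a finite set $U$ and $\delta>0$ such that every convex $\phi$ with $|\phi-q|\le\delta$ on $U$ satisfies $|\phi-q|\le\varepsilon$ on $\{|u|\le K\}$.*

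(b) *There are $\varepsilon_0,C>0$, depending only on $H$, with the following property. Let $\phi$ be convex, with $|\phi-q|\le\varepsilon\le\varepsilon_0$ on the unit ball about $v$. Then every subgradient of $\phi$ at $v$ is within $C\sqrt\varepsilon$ of $Hv$. Moreover, $\phi(u)-u^{\mathrm T}Hv$ attains its minimum, and all minimizers are within $C\sqrt\varepsilon$ of $v$.*

**Proof.** Part (a) is a special case of Lemma 4 of Niemiro (1992). For (b), a subgradient $p$ satisfies $(p-Hv)^{\mathrm T}w\le q(w)+2\varepsilon$ for $|w|\le1$. Take $w$ of length $\sqrt\varepsilon$ in the direction of $p-Hv$. Next, $q(u)-u^{\mathrm T}Hv=q(u-v)-q(v)$. Hence, for a suitable $C$, the function $\phi(u)-u^{\mathrm T}Hv$ is larger on the sphere $|u-v|=C\sqrt\varepsilon$ than at $v$, and convexity gives the last assertion. □

**Lemma A.2.** *Let $\omega_\delta(z)$ be the Lipschitz constant of $a\mapsto f(a,z)-a^{\mathrm T}g(0,z)$ on $\{|a|<\delta\}$. Then $E\omega_\delta^2(\mathbf Z)\to0$ as $\delta\downarrow0$. Also $Eg(a,\mathbf Z)=Ha+o(|a|)$.*

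**Proof.** The vector $Eg(a,\mathbf Z)$ is a subgradient of $Q$ at $a$, so it vanishes at $a=0$. Its expansion follows from Lemma A.1(b) with $\phi(u)=Q(|a|u)/|a|^2$ and $v=a/|a|$.

The convex function $r(a)=f(a,\mathbf Z)-f(0,\mathbf Z)-a^{\mathrm T}g(0,\mathbf Z)$ satisfies

$$0\le r(a)\le a^{\mathrm T}\{g(a,\mathbf Z)-g(0,\mathbf Z)\},\qquad Er(a)=O(|a|^2).$$

For fixed $e$, the ratio $r(te)/t$ therefore decreases to zero as $t\downarrow0$, almost surely and, by (A4), in $L^2$. If $e_1,\ldots,e_d$ is the standard basis, convexity gives

$$\omega_\delta(\mathbf Z)\le\delta^{-1}\sup_{|a|\le2\delta}r(a)\le\delta^{-1}\max_{j,\pm}r(\pm2\sqrt d\,\delta e_j).\qquad\square$$

From now on $\delta_n=n^{-1/4}+h^{1/2}$. For fixed $x,u$ and large $n$ we have $y_n(x,u,\cdot)\le2|u|\omega_{\delta_n}/h$, so

$$Ey_n(x,u,\mathbf Z)^2=o(h^{-2}).\tag{A.1}$$

The third lemma compares minima of convex functions with no bound on their Lipschitz constants. It is related to Theorem 1 of Bubeck and Eldan (2016), which assumes such a bound and has far better dependence on the dimension.

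**Lemma A.3.** *Let $B$ be a closed ball, $\phi$ a nonrandom convex function and $\psi$ a random convex function. For every $\varepsilon>0$,*

$$P\Big[\big|\min_B\psi-\min_B\phi\big|>4\varepsilon\Big]\le2\cdot64^d\sup_{u\in B}P[|\psi(u)-\phi(u)|>\varepsilon].$$

**Proof.** We may assume $\min_B\phi=\phi(v)=0$ with $v\in B$. The set $A=\{u\in B:\phi(u)\le\varepsilon\}$ is a convex body. Let $\|\cdot\|$ be the norm with unit ball $A-A$, and put $A^+=\{u\in B:\|u-v\|\le8\}$. By Rogers and Shephard (1957), $\operatorname{vol}(A-A)\le4^d\operatorname{vol}A$, so $\operatorname{vol}A^+\le32^d\operatorname{vol}A$.

Let $\mathcal E=\{u\in A^+:|\psi(u)-\phi(u)|>\varepsilon\}$. By Markov's inequality, it suffices to prove $|\min_B\psi|\le4\varepsilon$ when $\operatorname{vol}\mathcal E<2^{-d-1}\operatorname{vol}A$. In that case $A'=A\setminus\mathcal E$ has more than half the volume of $A$, so no set $(p+A')/2$ is contained in $\mathcal E$. Also $\psi\le2\varepsilon$ on $A'$, which gives the upper bound.

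Suppose that $\psi(p)<-4\varepsilon$ for some $p\in B$. If $p\in A^+$, then $\psi<-\varepsilon$ on $(p+A')/2$. This set then lies in $\mathcal E$, a contradiction.

If $p\notin A^+$, a segment from $p$ to $A'$ contains a point $p'$ with $\|p'-v\|=8$ and $\psi(p')\le2\varepsilon$. On $(p'+A')/2\subset A^+$ we have $\psi\le2\varepsilon$ and $\|u-v\|>3$. The latter forces $\phi(u)>3\varepsilon$, since otherwise $v+(u-v)/3\in A$. Thus $(p'+A')/2\subset\mathcal E$, again a contradiction. □

Define the local criterion at the estimator by

$$\Lambda_n(u)=h^{-2}\{Q_n(a_n+hu)-Q_n(a_n)\},$$

and consider the property

$$\sup_{|u|\le K}|\Lambda_n(u)-q(u)|=o_P(1)\quad\text{for every }K.\tag{LQ}$$

We first deduce Theorems 2.1 and 2.2 from the following proposition, and then prove it.

**Proposition A.4.** (a) *If $\inf_n\xi_n>0$, then* (LQ), (C1) *and* (C2) *hold.*

(b) *Under* (ND), *property* (LQ) *holds if and only if* (C1) *and* (C2) *hold.*

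**Proof of Theorem 2.1.** We have

$$h^{-2}\{Q_{nB}(a_n+hu)-Q_{nB}(a_n)\}=\Lambda_n(u)+\rho_n(u)+u^{\mathrm T}T_n,\tag{A.2}$$

where

$$\rho_n(u)=\frac{\sqrt n}{Nh}\sum_sW_s\{f(a_n+hu,Z_s)-f(a_n,Z_s)-hu^{\mathrm T}g(0,Z_s)\}.$$

The function $\Lambda_n+\rho_n$ is convex, since the weights are non-negative. With probability tending to one, $|a_n|+Kh<\delta_n$, and then

$$\sup_{|u|\le K}E_B\rho_n(u)^2\le K^2nN^{-2}\sum_{s,t}c_{|s\cap t|}\,\omega_{\delta_n}(Z_s)\,\omega_{\delta_n}(Z_t).$$

There are $O(n^{2m-j})$ pairs with $|s\cap t|=j$. By (2.2), the right side has expectation $O(E\omega_{\delta_n}^2)$. Hence

$$\sup_{|u|\le K}E_B\rho_n(u)^2=o_P(1).\tag{A.3}$$

The same count gives $E|T_n|^2=O(1)$. The variables $g(0,Z_s)-\sum_{i\in s}g_1(0,Z_i)$ are centered, and are uncorrelated for index sets sharing at most one element. Thus

$$E|r'_{nB}|^2\le C\sum_{j=2}^mn^{1-j}c_j\to0,$$

which proves (2.4). So far we have used only (A1)–(A5), (2.1) and (2.2).

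Proposition A.4 now gives (LQ). By (A.3) and Lemma A.1(a), $\Lambda_n+\rho_n\to q$ locally uniformly, in probability under the joint law of data and weights. Since $T_n$ is tight, Lemma A.1(b) with $v=-H^{-1}T_n$ applies to (A.2). It shows that $r_{nB}\to0$ in joint probability, which is equivalent to the assertion. □

**Proof of Theorem 2.2.** Theorem 2.1 gives (iii)⇒(ii), and (ii)⇒(i) follows from (2.5) and (1.1). It remains to derive (LQ) from (i).

Put $u_n=(a_{nB}-a_n)/h$. For integers $K\ge1$, define the convex $K$-Lipschitz functions

$$V_n^K(t)=\max_{|u|\le K}\{t^{\mathrm T}u-\Lambda_n(u)\},\qquad \tilde V_n^K(t)=\max_{|u|\le K}\{t^{\mathrm T}u-\Lambda_n(u)-\rho_n(u)\}.$$

Every subsequence has a further subsequence along which the following hold for almost all data sequences:

- $a_n$ eventually minimizes $Q_n$;
- the left side of (A.3) tends to zero for every $K$;
- the conditional laws of $T_n$ and $u_n$ converge to $N(0,\Gamma)$ and $N(0,H^{-1}\Gamma H^{-1})$.

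Fix such data. It suffices to show that $\Lambda_n\to q$ pointwise, and for this we may extract subsequences again. Since $V_n^K(0)=0$, we may assume that $V_n^K\to V^K$ locally uniformly for every $K$. We may also assume that $(-T_n,u_n)\Rightarrow(\mathsf T,\mathsf U)$ under $P_B$.

By Lemma A.3, $\tilde V_n^K(t)-V_n^K(t)\to0$ in $P_B$-probability for each $t$. The Lipschitz bound makes this locally uniform in $t$. When $|u_n|\le K$, the point $u_n$ attains the maximum defining $\tilde V_n^K(-T_n)$, by (A.2). Hence

$$\tilde V_n^K(t)\ge\tilde V_n^K(-T_n)+(t+T_n)^{\mathrm T}u_n\quad\text{for all }t.$$

Apply the portmanteau theorem for each rational $t$. Almost surely,

$$V^K(t)\ge V^K(\mathsf T)+(t-\mathsf T)^{\mathrm T}\mathsf U\quad\text{for all }t\text{ and all }K>|\mathsf U|.\tag{A.4}$$

The functions $V^K$ increase to a convex $V$ with values in $[0,\infty]$. Taking $t=0$ in (A.4) gives $V(\mathsf T)<\infty$. Since $\mathsf T$ has a positive density, $V$ is finite almost everywhere, and hence everywhere. Letting $K\to\infty$ in (A.4) now gives $\mathsf U=\nabla V(\mathsf T)$ almost surely.

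McCann (1995) proved that a gradient of a convex function carrying a given absolutely continuous probability law to another given law is unique almost everywhere. The map $t\mapsto H^{-1}t$ is such a gradient, so $\mathsf U=H^{-1}\mathsf T$. By (A.4) and $V^K(0)=0$, it follows that $V^K(t)=t^{\mathrm T}H^{-1}t/2$ on $\{|H^{-1}t|<K\}$.

For $|u|<K$, convex duality gives $\Lambda_n(u)=\sup_t\{t^{\mathrm T}u-V_n^K(t)\}$. These concave functions of $t$ converge locally uniformly to a concave function with the strict maximum $q(u)$ at $t=Hu$. Their suprema therefore converge, and $\Lambda_n(u)\to q(u)$. □

The proof of Proposition A.4 needs a local limit theorem for $G_n$. We first introduce blocks and a truncation.

Split $\{1,\ldots,n\}$ into blocks $J_0,\ldots,J_m$ whose sizes differ by at most one. Let $\mathcal F_j$ be generated by the observations *outside* $J_j$. Every set $t$ of at most $m$ indices misses some block; let $j(t)$ be the index of the first one. For a symmetric square integrable kernel $\phi$ with Hoeffding projections $\pi_r\phi$,

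$$N^{-1}\sum_s\phi(Z_s)=E\phi+\frac mn\sum_{i=1}^n\pi_1\phi(Z_i)+\sum_{j=0}^mR_j(\phi),\tag{A.5}$$

where

$$R_j(\phi)=\sum_{r=2}^m\binom mr\binom nr^{-1}\sum_{|t|=r,\ j(t)=j}\pi_r\phi(Z_t).$$

The variable $R_j(\phi)$ is $\mathcal F_j$-measurable. By orthogonality, $E|R_j(\phi)|^2\le Cn^{-2}E|\phi|^2$.

Fix $\delta_0$ with $E\omega_{\delta_0}^2<\infty$. The function $L=|g(0,\cdot)|+\omega_{\delta_0}$ bounds $|g(a,\cdot)|$ for $|a|<\delta_0$. Put $L_r(Z_1,\ldots,Z_r)=E[L(\mathbf Z)^2\mid Z_1,\ldots,Z_r]$ and

$$\chi_n(Z_s)=1\{L_{|t|}(Z_t)\le n^{|t|}\text{ for all nonempty }t\subseteq s\}.$$

Since $L_r$ is integrable, $n^rP[L_r>n^r]\to0$. Therefore

$$P[\chi_n(\mathbf Z)=0]=o(n^{-1}),\qquad P[\chi_n(Z_s)=1\text{ for all }s]\to1.\tag{A.6}$$

Let $\bar G_n(a)=N^{-1}\sum_sg(a,Z_s)\chi_n(Z_s)$ and $I=[-1/2,1/2]^d$. Write $\varphi_\Gamma$ for the $N(0,\Gamma)$ density.

**Lemma A.5.** *Assume* (ND). *Let $nb_n\to\infty$ and $\sqrt n\,b_n\to0$, and put*

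$$D_n(x)=(\sqrt n\,b_n)^{-d}\,1\{\bar G_n(x/\sqrt n)\in b_nI\}.$$

(a) *$ED_n(x)\to\varphi_\Gamma(Hx)$, locally uniformly in $x$.*

(b) *For fixed $x$ and $j$, and events $E_n\in\mathcal F_j$, we have $E[D_n(x)1_{E_n}]\to0$ if and only if $P(E_n)\to0$.*

*Both statements also hold along subsequences.*

**Proof.** Let $x_n\to x$, $\ell=nb_n$ and $\bar g=g(x_n/\sqrt n,\cdot)\chi_n$. By Lemma A.2, (A.6) and the Cauchy–Schwarz inequality, $\bar g\to g(0,\cdot)$ in $L^2$ and $\sqrt n\,E\bar g\to Hx$. By (A.5),

$$n\bar G_n(x_n/\sqrt n)=A_n+\sum_jR_{nj},\qquad A_n=nE\bar g+\sum_iX_{ni},$$

where $X_{ni}=m\pi_1\bar g(Z_i)$ and $R_{nj}=nR_j(\bar g)$.

*Step 1: moments of $R_{nj}$.* We use Rosenthal's inequality for U-statistics (Giné et al., 2000, Proposition 2.1, (2.18) and Section 2.5). For $p>2$, a symmetric completely degenerate kernel $\phi$ of order $r$, and any family $\mathcal T$ of $r$-subsets, it gives

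$$E\Big|\sum_{t\in\mathcal T}\phi(Z_t)\Big|^p\le C\sum_{i=0}^rn^{i+(r-i)p/2}\,E\big(E[|\phi|^2\mid Z_1,\ldots,Z_i]\big)^{p/2}.$$

Take $\phi=\pi_r\bar g$, which is a signed sum of the variables $E[\bar g\mid Z_t]$ with $t\subseteq\{1,\ldots,r\}$. Jensen's inequality, independence and the definition of $\chi_n$ yield

$$E[|\phi|^2\mid Z_1,\ldots,Z_i]\le C\sum_{t\subseteq\{1,\ldots,i\}}E[L^2\chi_n\mid Z_t]\le Cn^i.$$

Since also $E|\phi|^2\le C$, the $i$th term of the inequality is at most $Cn^{i+(r-i)p/2+i(p/2-1)}=Cn^{rp/2}$. As $r\ge2$ in $R_{nj}$, we obtain

$$E|R_{nj}|^p=O(1)\quad\text{for every }p>2.\tag{A.7}$$

*Step 2: the linear part.* Let $J\subseteq\{1,\ldots,n\}$ with $|J|/n\to\theta>0$. We claim that

$$\sup_y\Big|(\sqrt n/\ell)^d\,P\Big[\sum_{i\in J}X_{ni}\in y+\ell I\Big]-\varphi_{\theta\Gamma}(y/\sqrt n)\Big|\to0.\tag{A.8}$$

Let $\beta_n$ be the characteristic function of $X_{n1}$. Since $X_{n1}\to mg_1(0,Z_1)$ in $L^2$, we have $\beta_n(t/\sqrt n)^{|J|}\to\exp(-\theta t^{\mathrm T}\Gamma t/2)$. For the same reason, and by (ND), there is $c>0$ such that $|\beta_n(t)|\le e^{-c|t|^2}$ for $|t|\le c$ and large $n$.

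Let $\psi$ be continuous and integrable, with compactly supported Fourier transform $\hat\psi$. Fourier inversion gives

$$(\sqrt n/\ell)^d\,E\psi\Big(\frac{\sum_{i\in J}X_{ni}-y}{\ell}\Big)=(2\pi)^{-d}\int\hat\psi(\ell t/\sqrt n)\,e^{-\mathrm it^{\mathrm T}y/\sqrt n}\,\beta_n(t/\sqrt n)^{|J|}\,dt.$$

On the support of the integrand, $|t|/\sqrt n\le C/\ell\to0$. Also $\ell/\sqrt n\to0$. By dominated convergence, the right side equals $\varphi_{\theta\Gamma}(y/\sqrt n)\int\psi+o(1)$, uniformly in $y$.

On the line, Selberg's functions $\psi^-\le1_{[-1/2,1/2]}\le\psi^+$ are of this kind, with $\int(\psi^+-\psi^-)$ as small as we please (Vaaler, 1985). Then $1_I(y)$ lies between

$$\prod_i\psi^+(y_i)-\sum_j(\psi^+-\psi^-)(y_j)\prod_{i\ne j}\psi^+(y_i)\qquad\text{and}\qquad\prod_i\psi^+(y_i).$$

Both integrals can be made arbitrarily close to one, which proves (A.8).

Put $D_n^0=(\sqrt n/\ell)^d1\{A_n\in\ell I\}$ and $A_{nj}=A_n-\sum_{i\in J_j}X_{ni}$. By (A.8),

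$$ED_n^0\to\varphi_\Gamma(Hx),\qquad E[D_n^0\mid\mathcal F_j]=\varphi_{\Gamma/(m+1)}(A_{nj}/\sqrt n)+o(1),\tag{A.9}$$

where the error is uniform in the data. Covering a ball by cubes, we also get

$$(\sqrt n/\ell)^d\,P[|A_n|\le\lambda\ell\mid\mathcal F_j]\le C(1+\lambda)^d\tag{A.10}$$

for every $\mathcal F_j$-measurable $\lambda\ge0$.

*Step 3: removing the remainders.* Fix $0<\varepsilon<1/2$ and suppose $D_n(x_n)\ne D_n^0$. If $|\sum_jR_{nj}|\le\varepsilon\ell$, then $A_n\in(1+2\varepsilon)\ell I\setminus(1-2\varepsilon)\ell I$. By (A.8) with $(1\pm2\varepsilon)\ell$ in place of $\ell$, this case contributes at most $C\varepsilon+o(1)$ to $E|D_n(x_n)-D_n^0|$.

Otherwise, the $R_{nj}$ of largest norm satisfies

$$|R_{nj}|>\frac{\varepsilon\ell}{m+1},\qquad |A_n|\le\sqrt d\,\ell+(m+1)|R_{nj}|.$$

By (A.10), this case contributes at most

$$C\sum_jE\big[(1+|R_{nj}|/\ell)^d\,1\{|R_{nj}|>\varepsilon\ell/(m+1)\}\big],$$

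which tends to zero by (A.7), because $\ell\to\infty$.

Thus $E|D_n(x_n)-D_n^0|\to0$, and (A.9) gives (a). It also gives (b), because $A_{nj}/\sqrt n$ is tight and the normal density is bounded, continuous and positive. □

**Proof of Proposition A.4.** With $a=x/\sqrt n$, put

$$B_n(x,u)=N^{-1}\sum_sy_n(x,u,Z_s)=h^{-2}\{Q_n(a+hu)-Q_n(a)-hu^{\mathrm T}G_n(a)\}.$$

This function is convex in $u$.

*Part* (a). For fixed $x$ we have $a=O(h)$, so (A5) and Lemma A.2 give $\mu_n(x,u)\to q(u)$. By (A.1), $Ey_n^2/n=o(\xi_n^{-2})=o(1)$. Hence $\tau_n\le Ey_n^2/(\varepsilon n)\to0$ and $\operatorname{Var}B_n(0,u)\le mEy_n^2/n\to0$.

By Lemma A.1(a), $B_n(0,\cdot)\to q$ locally uniformly in probability. By (1.1), $v=a_n/h$ is tight and $Hv+G_n(0)/h=o_P(1)$. Now (LQ) follows from

$$\Lambda_n(u)=B_n(0,v+u)-B_n(0,v)+u^{\mathrm T}G_n(0)/h.$$

*Part* (b). Each convergence at issue holds as soon as every subsequence has a further subsequence along which it holds. We may therefore extract subsequences freely and, by part (a), assume $\xi_n\to0$.

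Let $Y_{ni}$ be the copy of $Y_n(x,u)$ computed from $Z_i$, and put $\bar Y_{nj}=n^{-1}\sum_{i\in J_j}Y_{ni}$. By (A.5), (A.1) and $\liminf nh>0$,

$$B_n(x,u)=m\sum_j\bar Y_{nj}-(m-1)\mu_n+\sum_jR_j(y_n),\qquad ER_j(y_n)^2\to0.\tag{A.11}$$

Each random term on the right is measurable with respect to one of $\mathcal F_0,\ldots,\mathcal F_m$.

*Sufficiency of* (C1) *and* (C2). Truncating at $\varepsilon n$ gives

$$E\big|\bar Y_{nj}-|J_j|\mu_n/n\big|\le(\varepsilon\mu_n)^{1/2}+2\tau_n(x,u,\varepsilon).$$

By (A.11), we can thus write $B_n(x,u)-q(u)=\sum_je_{nj}(x,u)$, where $e_{nj}$ is $\mathcal F_j$-measurable and $P[|e_{nj}(x,u)|>\delta]\to0$ in measure for every $u$ and $\delta>0$.

For an integer $\kappa$, take $U$ and $\delta$ from Lemma A.1(a) with $K=\kappa$ and $\varepsilon=1/\kappa$. Let $E_{nj}^\kappa(x)\in\mathcal F_j$ be the event that $|e_{nj}(x,u)|>\delta/(m+1)$ for some $u\in U$, or that $\chi_n(Z_s)=0$ for some $s$ disjoint from $J_j$. For fixed $\kappa$,

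$$\sum_j\int P[E_{nj}^\kappa(x)]\,e^{-|x|^2}dx\to0.$$

The same is true for some $\kappa=\kappa_n\to\infty$, which we take slow enough that $\kappa_n\xi_n\to0$. Along a subsequence, $P[E_{nj}^{\kappa_n}(x)]\to0$ for all $j$ and almost all $x$.

Put $b_n=\kappa_n^{1/2}h$, and let $\Omega_n(x)$ be the complement of $\bigcup_jE_{nj}^{\kappa_n}(x)$. Lemma A.5 gives

$$E[D_n(x)1_{\Omega_n(x)}]\to\varphi_\Gamma(Hx)\quad\text{for almost every }x.\tag{A.12}$$

Suppose that $D_n(x)1_{\Omega_n(x)}\ne0$ and $n$ is large. The bounds that follow are uniform in $x$ and in the data. We have $t:=G_n(a)/h\in\kappa_n^{1/2}I$, and $|B_n(x,\cdot)-q|\le1/\kappa_n$ on the ball of radius $\kappa_n$. Lemma A.1(b), applied to $B_n(x,u)+t^{\mathrm T}u$, shows that $Q_n$ attains its minimum and that $v=(a_n-a)/h$ satisfies $|Hv+t|\le C\kappa_n^{-1/2}$.

This has two consequences. First, for fixed $K$ and $|u|\le K$,

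$$\Lambda_n(u)=B_n(x,v+u)-B_n(x,v)+t^{\mathrm T}u=q(u)+O(\kappa_n^{-1/2}).$$

Second, $x$ lies in the set $\sqrt n\,a_n+(1+C/\kappa_n)\sqrt n\,b_nH^{-1}I$, whose volume is $(1+o(1))(\sqrt n\,b_n)^d/\det H$. Hence, for fixed $K,\varepsilon$ and large $n$,

$$\det H\int D_n(x)1_{\Omega_n(x)}\,dx\le(1+o(1))\,1\Big\{\sup_{|u|\le K}|\Lambda_n(u)-q(u)|\le\varepsilon\Big\}.$$

By (A.12) and Fatou's lemma, the expectation of the left side has lower limit at least $\det H\int\varphi_\Gamma(Hx)\,dx=1$. This proves (LQ).

*Necessity of* (C1) *and* (C2). Assume (LQ) and fix $u$. Choose $\kappa_n\to\infty$ so slowly that $\kappa_n\xi_n\to0$ and the event

$$\Omega_n=\Big\{\sup_{|v|\le\kappa_n}|\Lambda_n(v)-q(v)|\le1/\kappa_n,\ \ \chi_n(Z_s)=1\text{ for all }s\Big\}$$

has probability tending to one. Again put $b_n=\kappa_n^{1/2}h$.

Fix $0<\delta<1$. On $\Omega_n$, consider the points $a=a_n+hv$ with $Hv\in(1-\delta)\kappa_n^{1/2}I$, and put $x=\sqrt n\,a$. The vector $G_n(a)/h$ is a subgradient of $\Lambda_n$ at $v$, so it is within $C\kappa_n^{-1/2}$ of $Hv$. For large $n$ it follows that $G_n(a)\in b_nI$ and

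$$B_n(x,u)=\Lambda_n(v+u)-\Lambda_n(v)-u^{\mathrm T}G_n(a)/h=q(u)+O(\kappa_n^{-1/2}).$$

These $x$ fill a set of volume $(1-\delta)^d(\sqrt n\,b_n)^d/\det H$, lying within $o(1)$ of $\sqrt n\,a_n$. The limit law of $\sqrt n\,a_n$ has density $\det H\,\varphi_\Gamma(Hx)$. Letting $n\to\infty$ and then $\delta\downarrow0$, we obtain for all $M,\varepsilon>0$

$$\liminf_n\int_{|x|\le M}E\big[D_n(x)1\{|B_n(x,u)-q(u)|\le\varepsilon\}\big]dx\ge\int_{|x|\le M}\varphi_\Gamma(Hx)\,dx.$$

By Lemma A.5(a), the corresponding integral for the complementary event tends to zero. Let $\Pi_n^x$ be the probability with density $D_n(x)/ED_n(x)$ with respect to $P$. Along a subsequence, therefore, $B_n(x,u)\to q(u)$ in $\Pi_n^x$-probability for almost every $x$.

Fix such an $x$. We claim that along any further subsequence on which $\mu_n=\mu_n(x,u)$ is bounded,

$$\mu_n(x,u)-m\,\tau_n(x,u,\varepsilon)\to q(u)\quad\text{for every }\varepsilon>0.\tag{A.13}$$

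By (A.11) and Lemma A.5(b),

$$m\sum_j\bar Y_{nj}-(m-1)\mu_n\to q(u)\quad\text{in }\Pi_n^x\text{-probability}.\tag{A.14}$$

The $\bar Y_{nj}$ are non-negative, so $\Pi_n^x[\bar Y_{n0}>A]\to0$ for some constant $A$. This event belongs to $\mathcal F_1$, so Lemma A.5(b) gives $P[\bar Y_{n0}>A]\to0$.

It follows that $nP[Y_{n1}>\varepsilon n]\to0$ for every $\varepsilon>0$. Otherwise the binomial number of $i\in J_0$ with $Y_{ni}>\varepsilon n$ would exceed $A/\varepsilon$ with probability not tending to zero. Moreover, for every $\varepsilon'>0$,

$$n^{-1}E[Y_{n1}^21\{Y_{n1}\le\varepsilon n\}]\le\varepsilon'\mu_n+\varepsilon^2nP[Y_{n1}>\varepsilon'n],$$

so the left side tends to zero. Truncation and Chebyshev's inequality give

$$\bar Y_{nj}-\frac{|J_j|}{n}\{\mu_n-\tau_n(x,u,\varepsilon)\}\to0$$

in $P$-probability. By Lemma A.5(b) the same holds in $\Pi_n^x$-probability. Substituting in (A.14) proves (A.13).

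Since $\tau_n\ge0$, (A.13) implies $\liminf_n\mu_n(x,u)\ge q(u)$ for almost every $x$. Now let $\psi\ge0$ be smooth with compact support. We have $Eg(a,\mathbf Z)=\nabla Q(a)$ almost everywhere, and $nQ(x/\sqrt n)\to q(x)$ locally uniformly. A change of variables and integration by parts give

$$\int\psi\,\mu_n\,dx=\int nQ(x/\sqrt n)\,\frac{\psi(x-\xi_nu)-\psi(x)+\xi_nu^{\mathrm T}\nabla\psi(x)}{\xi_n^2}\,dx.$$

The right side tends to $\frac12\int q(x)\,u^{\mathrm T}\nabla^2\psi(x)u\,dx=q(u)\int\psi$. As $\mu_n\ge0$, dominated convergence gives $\int\psi\,(q(u)-\mu_n)^+dx\to0$. Together these yield $\int\psi\,|\mu_n-q(u)|\,dx\to0$, which proves (C1).

Along a further subsequence, $\mu_n(x,u)\to q(u)$ almost everywhere, and (A.13) then gives (C2). □

**Proof of Theorem 2.3.** Part (a) is contained in Proposition A.4(a), and (b) is Taylor's formula. For (c) we may assume $\xi_n\to0$, by (a) and a subsequence argument. Convexity gives $0\le Y_n(x,u)\le\Delta(x)/h$, where

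$$\Delta(x)=u^{\mathrm T}\big\{g_1\big((x+\xi_nu)/\sqrt n,Z_1\big)-g_1\big(x/\sqrt n,Z_1\big)\big\}.$$

In case 1, $Y_n\le C/h=o(n)$, so $\tau_n$ eventually vanishes.

For cases 2 and 3, let $\nu=\lceil1/\xi_n\rceil$, so that $\nu\xi_n\le2$ eventually. The terms $\Delta(x+l\xi_nu)$, $0\le l<\nu$, are non-negative and their sum telescopes. Hence, for $|x|\le M+2|u|$,

$$\sum_{l<\nu}E\Delta(x+l\xi_nu)^2\le E\Big(\sum_{l<\nu}\Delta(x+l\xi_nu)\Big)^2\le C\eta(C/\sqrt n).$$

Integrating over this ball gives $\nu\int_{|x|\le M}E\Delta(x)^2dx\le C\eta(C/\sqrt n)$. Since $nh^2=\xi_n^2$,

$$\int_{|x|\le M}\tau_n(x,u,\varepsilon)\,dx\le\frac1{\varepsilon nh^2}\int_{|x|\le M}E\Delta(x)^2dx\le\frac{C\eta(C/\sqrt n)}{\varepsilon\xi_n}.$$

This tends to zero in case 2, and also in case 3 by (2.1). □

**Proof of Theorem 2.4.** (a) Here $Q(a)=(1-\gamma/2)(1+a^2)$ for $|a|\le1$ and $g(a,z)=|z|^{\gamma-1}\operatorname{sign}(a-z)$. Thus $Eg(a,Z_1)^2=(2-\gamma)/\gamma$ and $\eta(\delta)=O(\delta^\gamma)$. By Theorem 2.3, it remains to show that (C2) fails if $n^\gamma\xi_n^2\le A^2$ along a subsequence.

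Take $u=1$, $x\in[1,2]$ and $a=x/\sqrt n$. For large $n$ in the subsequence, on the event $a<Z_1<a+h/2$ we have $Z_1\le3/\sqrt n$, and so

$$Y_n(x,1)=2h^{-2}Z_1^{\gamma-1}(a+h-Z_1)\ge\frac{n^{1-\gamma/2}}{3\xi_n}\ge\frac n{3A}.$$

The expectation of $Y_n(x,1)$ over this event is $3(2-\gamma)/8$. Hence (C2) fails for $\varepsilon<1/(3A)$.

(b) Choose $n_1>4$ and $n_{j+1}>4n_j$ with $\xi_{n_j}\to0$, and put $\nu_j=\lceil\xi_{n_j}^{-1/2}\rceil$. Start from the uniform density on $[-1,1]$. Divide each of the disjoint intervals $[n_j^{-1/2},2n_j^{-1/2}]$ into $2\nu_j$ equal parts, and reset the density on these parts alternately to $0$ and $1$.

The resulting distribution function satisfies $F(a)=(1+a)/2+o(|a|)$. Thus $f(a,z)=|a-z|$ satisfies (A1)–(A5) and (ND), with $H=\Gamma=1$. But $\mu_{n_j}(x,1)=0$ whenever $n_j^{-1/2}[x,x+\xi_{n_j}]$ lies in a part of density zero. Since $\nu_j\xi_{n_j}\to0$, the set of such $x\in[1,2]$ has measure tending to $1/2$. So (C1) fails. □

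**Proof of Corollary 2.5.** Condition (2.1) is immediate. For fixed $l$, the probability that $l$ given indices are all retained is

$$p_l=\prod_{i<l}\frac{n-k-i}{n-i}=(1+\xi_n^2)^{-l}\prod_{i<l}\Big(1-\frac{i\xi_n^2}{n-i}\Big).$$

Hence, for $|s\cap t|=j$,

$$\xi_n^2E_BW_sW_t=\frac{p_{2m-j}}{p_m^2}-1=(1+\xi_n^2)^j\{1+O(\xi_n^2/n)\}-1.$$

This gives $c_0=O(n^{-1})$ and $c_j=O((1+\xi_n^2)^{j-1})$ for $j\ge1$. So (2.2) holds, and Theorem 2.1 proves the first assertion.

For the second assertion we check (2.5), using (2.4). Counting gives

$$\bar W_i=\xi_n^{-1}\Big(\frac n{n-k}1\{i\text{ is retained}\}-1\Big).$$

Fix $c\ne0$. Let $v_1,\ldots,v_n$ be the values $mc^{\mathrm T}g_1(0,Z_i)$ centered at their average, and put $s_n^2=\sum_i v_i^2/(n-1)$. Then $n^{-1/2}\sum_i\bar W_iv_i$ is a multiple of a centered simple random sample total, and its conditional variance is $s_n^2\to c^{\mathrm T}\Gamma c$ almost surely. By Hájek (1960), when $k,n-k\to\infty$ it is asymptotically normal provided that

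$$\frac1{ns_n^2}\sum_iv_i^2\,1\{v_i^2>\varepsilon s_n^2k(n-k)/n\}\to0\quad\text{for every }\varepsilon>0.$$

This holds almost surely by the strong law of large numbers, since $k(n-k)/n\to\infty$. The Cramér–Wold device gives (2.5), and Theorem 2.2 applies. □
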